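# Extrapolated Weighting Estimators of Vaccine Effects under Partial Interference and Informative Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** When vaccine effects are estimated from groups such as households or villages, censoring may be informative, i.e., unmeasured features of a group may drive both disease and dropout. Chakladar et al. (2022) proposed weighted estimators of vaccine effects under partial interference, with censoring described by a shared frailty model. Their estimators, and later nonparametric ones, require conditionally independent censoring. This paper shows that within the shared frailty model this requirement can be replaced by a condition which can be checked from the data. The frailty may have any distribution and any dependence on the potential event times. The baseline hazard is unspecified, the event times are not modeled, and groups may have as few as two members. The proposed estimators are consistent, and conditions are given under which they are asymptotically Normal. With $m$ groups, the minimax error is shown to be $m^{-1/2}\exp[\{h+o(1)\}\log m/(2\log\log m)]$ for bounded frailties and $m^{-\rho/2+o(1)}$ for frailties with an exponential moment. The constants $h$ and $\rho$ are explicit, and the proposed estimators attain both rates.

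## 1 Introduction

Vaccinating one person may protect others. This is commonly accommodated by assuming partial interference, i.e., that treatments affect outcomes only within known groups (Sobel 2006; Hudgens and Halloran 2008). Members of a group also share living conditions which are rarely measured in full. For example, flooding may expose a village to cholera and also cause its residents to move away. Dropout is then informative about disease even after adjustment for the recorded covariates.

Tchetgen Tchetgen and VanderWeele (2012) introduced inverse probability weighted estimators under partial interference. Chakladar et al. (2022) extended them to right censored outcomes using inverse probability of censoring weights (IPCW) from a proportional hazards model with a Gamma frailty, and proved consistency and asymptotic Normality. Lee et al. (2024) replaced the parametric nuisance models by cross-fitted nonparametric estimators, and Fang et al. (2025) developed doubly robust estimators for cluster randomized trials. These three papers assume that censoring and event times are independent given treatment and covariates. In general that assumption fails, and the estimators are inconsistent, when the frailty is associated with the event times.

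Some restriction on dependent censoring is unavoidable (Tsiatis 1975). For grouped data, Huang and Wolfe (2002) and Abbring and van den Berg (2003) impose frailty models on both competing times. Ying (2024) instead uses measured proxies of the latent cause, and assumes that certain bridge equations have exact solutions.

In this paper only the censoring times are modeled, and the group size stays bounded. The estimators censor each case artificially when another group member drops out, and then extrapolate to a setting with no censoring. Theorem 1 extends the large sample results of Chakladar et al. to informative frailties. Theorem 2 shows that the resulting rates are optimal, and Theorem 3 shows that the one new identifying condition cannot be deleted.

Several ingredients come from earlier work. Adding contamination and extrapolating it away is the idea behind SIMEX (Cook and Stefanski 1994). Polynomial approximation has been used for average effects in fixed effects panel models (Davezies et al. 2021; Beyhum et al. 2026), and irregular identification in frailty models is studied by Escanciano (2020). The approximations below are of the kind used to prove Müntz's theorem (Newman 1974; von Golitschek 1983). Power laws for extrapolating analytic functions are discussed by Trefethen (2020) and Brown and Grabovsky (2024), and related lower bound methods by Polyanskiy and Wu (2019).

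The paper is arranged as follows. Section 2 develops the estimators and states their properties. Section 3 gives a numerical example, and Section 4 discusses limitations. Proofs are in the Appendices.

## 2 Methods

### 2.1 Estimands

Consider $m$ independent and identically distributed groups with sizes $2\le n_i\le n$, where $n$ is fixed. Group $i$ has baseline covariates $\mathbf L_i$, which include $n_i$, and treatment vector $\mathbf A_i\in\{0,1\}^{n_i}$. Let $T_{ij}(\mathbf a)\in(0,\infty]$ be the event time of member $j$ if the group receives $\mathbf a$. Write $\mathbf T_i(\cdot)$ for the collection of these times, and let $T_{ij}=T_{ij}(\mathbf A_i)$. With censoring times $C_{ij}$, the observed outcomes are $X_{ij}=T_{ij}\wedge C_{ij}$ and $\Delta_{ij}=I(T_{ij}\le C_{ij})$. Only follow-up on an interval $[0,\tau]$ is used.

For fixed $t\in(0,\tau]$, the estimands have the form
$$
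\mu=E\Big[n_i^{-1}\sum_{j=1}^{n_i}\sum_{\mathbf a}q_j(\mathbf a)\,I\{T_{ij}(\mathbf a)\le t\}\Big],
$$
where $q_j$ is known and $\sum_{\mathbf a}|q_j(\mathbf a)|\le2$. The choice $q_j(\mathbf a)=\prod_k\alpha^{a_k}(1-\alpha)^{1-a_k}$ gives the risk $\mu(t,\alpha)$ under vaccine coverage $\alpha$. Replacing the $j$th factor by $I(a_j=a)$ gives the risk $\mu(t,a,\alpha)$ when a person's own treatment is $a$. Differences of these choices give the direct, indirect, total and overall effects. All are covered by the notation $\mu$.

### 2.2 Assumptions

The following conditions are used.

I) *Conditional independent treatment:* $\mathbf A_i\perp\mathbf T_i(\cdot)\mid\mathbf L_i$.

II) *Treatment positivity:* $\Pr(\mathbf A_i=\mathbf a\mid\mathbf L_i)$ is bounded away from zero.

III) *Shared frailty censoring:* there is an unobserved $e_i\in(0,\infty)$ such that, given $\mathcal U_i=(\mathbf L_i,\mathbf A_i,\mathbf T_i(\cdot),e_i)$, the censoring times in group $i$ are independent and
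$$
\Pr(C_{ij}>s\mid\mathcal U_i)=\exp\{-e_ir_{ij}G(s)\},\qquad 0\le s\le\tau .
$$
Here $r_{ij}=\exp(\theta^T\tilde{\mathbf L}_{ij})$ for a known bounded function $\tilde{\mathbf L}_{ij}$ of $(\mathbf L_i,\mathbf A_i)$. The unknown function $G$ is continuous and strictly increasing, with $G(0)=0$ and the normalization $G(\tau)=1$.

IV) *Exposure of other members:* for some $R>0$, whenever $T_{ij}\le t$,
$$
R_{ij}=\sum_{k\ne j}r_{ik}G(T_{ik}\wedge\tau)\ge R .
$$

Assumption III places no restriction on the law of $e_i$ given $(\mathbf L_i,\mathbf A_i,\mathbf T_i(\cdot))$. The model fitted by Chakladar et al. is the special case in which $G$ is linear and $e_i$ is Gamma distributed and independent of these variables.

Assumption IV holds if every case has at least one fellow member who stays event free for a fixed period $\delta>0$. It holds by design when the endpoint counts only episodes occurring after an initial window, as is usual in vaccine trials. Unlike independent censoring, it can be checked. Given $\mathcal U_i$ there is a positive probability that nobody in the group is censored by $\tau$, and then $R_{ij}$ is observed up to $\theta$ and $G$, which are estimable without Assumption IV.

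Below, $R$ and an upper bound $\bar x$ on $r_{ij}G(t)$ are taken as given. The symbol $\lesssim$ denotes inequality up to a constant not depending on $m$ or on the tuning parameter $K$.

### 2.3 Proposed Estimator

Let $\omega_{ij}=q_j(\mathbf A_i)/\{n_i\Pr(\mathbf A_i\mid\mathbf L_i)\}$. By Assumptions I and II these weights are bounded and
$$
\mu=E\Big\{\sum_j\omega_{ij}I(T_{ij}\le t)\Big\}. \tag{1}
$$
Put $x_{ij}=r_{ij}G(T_{ij}\wedge t)$. The ideal censoring weight for an observed case is $\exp(e_ix_{ij})$, which involves the unobserved frailty.

Let $V_{ij}$ be the first time in $[0,\tau]$ at which a member other than $j$ is observed to be censored, and define
$$
Z_{ij}=\sum_{k\ne j}r_{ik}G(X_{ik}\wedge V_{ij}).
$$
If there is no such time, set $V_{ij}=Z_{ij}=\infty$. For $T_{ij}\le t$ and $0\le s\le R_{ij}$,
$$
\Pr(\Delta_{ij}=1,\ Z_{ij}\ge s\mid\mathcal U_i)=\exp\{-e_i(x_{ij}+s)\}. \tag{2}
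$$
At $s=-x_{ij}$ the right side equals one, whatever the value of $e_i$. This suggests extrapolating in $s$.

For nodes $0=s_0<\dots<s_K=R$ and a constant $\kappa\in(0,\infty]$, let
$$
c_l(x)=\prod_{\substack{0\le k\le K\\k\ne l}}\frac{x+s_k}{s_k-s_l}\ \prod_{k=1}^K\Big(1+\frac{x+s_l}{2\kappa+x+s_k}\Big),\qquad
\Gamma_K=\sum_{l=0}^K|c_l(\bar x)| . \tag{3}
$$
When the nuisance parameters are known, the proposed estimator is $\tilde\mu=m^{-1}\sum_iF_i$, where
$$
F_i=\sum_j\omega_{ij}W_{ij},\qquad
W_{ij}=\Delta_{ij}I(X_{ij}\le t)\sum_{l=0}^Kc_l(x_{ij})\,I(Z_{ij}\ge s_l).
$$

Two versions are considered. The *polynomial weights* use $\kappa=\infty$ and $s_l=R\sin^2\{l\pi/(2K)\}$. Their size is governed by
$$
h(x)=\operatorname{arccosh}(1+2x/R).
$$
The *rational weights* use a finite $\kappa$. Let $z_-=\kappa+\bar x$ and $z_+=z_-+R$. Let $\nu$ be the distribution on $[z_-,z_+]$ with density proportional to $\{(w^2-z_-^2)(z_+^2-w^2)\}^{-1/2}$. The nodes are $s_l=z_l-z_-$, where $z_l$ is the $l/K$ quantile of $\nu$. Define also
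$$
g(z,w)=\log\Big|\frac{w+z}{w-z}\Big|,\qquad U(z)=\int g(z,w)\,\nu(dw).
$$

The next result bounds the bias and variance of $\tilde\mu$. It is proved in Appendix A.

**Proposition.** *Under Assumptions I–IV, $|E\tilde\mu-\mu|\lesssim b_K$ and $\operatorname{Var}(\tilde\mu)\lesssim\Gamma_K^2/m$, where $b_K$ and $\Gamma_K$ are as follows.*

*(a) For the polynomial weights, $\Gamma_K=\cosh\{Kh(\bar x)\}$ and $b_K=\Pr(N>K)$, where $N$ given $e_i$ is Poisson with mean $e_i(\bar x+R)$.*

*(b) For the rational weights, $\Gamma_K\lesssim K\exp[K\{U(z_-)-U(\kappa)\}]$ and $b_K=E\{\exp(\kappa e_i)\}\exp\{-KU(\kappa)\}$.*

In practice $\theta$ and $G$ must be estimated. The usual frailty likelihood is not valid when $e_i$ is informative. Let $Y_{ij}(s)=I(X_{ij}\ge s)$ and $N_{ij}(S)=I(X_{ij}\in S,\Delta_{ij}=0)$. Take $\hat\theta$ to maximize the partial log likelihood stratified by group (Holt and Prentice 1974), to which group $i$ contributes
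$$
\ell_i(\theta)=\sum_j\int_0^\tau\Big[\theta^T\tilde{\mathbf L}_{ij}-\log\sum_kY_{ik}(s)\exp(\theta^T\tilde{\mathbf L}_{ik})\Big]N_{ij}(ds).
$$
To estimate $G$, define for $v\in[0,\tau]$ and Borel sets $S\subset[0,\tau]$
$$
\hat Q(v,S)=m^{-1}\sum_i\sum_{j\ne k}\hat r_{ik}Y_{ik}(v)N_{ij}(S),\qquad \hat D(v)=\hat Q(v,[0,\tau]).
$$
If $\hat D(\tau)>0$, the ratio $\hat Q/\hat D$ is a Markov transition matrix on the observed censoring times. Let $\hat p$ be a stationary distribution of this matrix, and set
$$
\hat G(s)=\int_{[0,s]}\frac{d\hat p}{\hat D}\Big/\int_{[0,\tau]}\frac{d\hat p}{\hat D}.
$$
If $\hat D(\tau)=0$, define $\hat G$ arbitrarily. This construction uses the symmetry between two durations sharing a frailty, previously exploited by Honoré (1993), Horowitz and Lee (2004) and, with competing risks, Alvarez et al. (2021).

**Lemma.** *Suppose Assumption III holds, $\Pr(\max_jT_{ij}\ge\tau)>0$, and the expected Hessian of $\ell_i$ is nonsingular at the true $\theta$. Then*
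$$
|\hat\theta-\theta|+\sup_{s\le\tau}|\hat G(s)-G(s)|=O_p(m^{-1/2}).
$$

As in Chakladar et al., suppose for now that a propensity model $\Pr(\mathbf a\mid\mathbf L;\beta)$ is correctly specified and that $\hat\beta-\beta=O_p(m^{-1/2})$. Suppose also that the reciprocal propensity is Lipschitz near the true $\beta$, uniformly in $(\mathbf a,\mathbf L)$. Let $\hat F_i$ be $F_i$ computed with the estimated parameters, truncating $\hat x_{ij}$ at $\bar x$. Define
$$
\hat\mu=m^{-1}\sum_i\hat F_i,\qquad \hat\sigma^2=m^{-1}\sum_i(\hat F_i-\hat\mu)^2 .
$$
Let $K_m$ be the least integer $K\ge3$ with $(K/\log K)^K\ge\sqrt m$, so that $K_m\sim\log m/(2\log\log m)$.

Asymptotic Normality is established under three further conditions.

N1) Assumption IV holds with a constant larger than $R$, and $r_{ij}G(t)$ is bounded by a constant smaller than $\bar x$.

N2) Given $(\mathbf L_i,\mathbf A_i)$, each $T_{ij}$ has no atoms in $(0,t]$. The essential supremum $x^*$ of $\max_jx_{ij}I(\omega_{ij}\ne0,T_{ij}\le t)$ is positive.

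N3) In place of $\hat G$, a correctly specified family $G(s;\gamma)$ is used. Its log hazard is Lipschitz in $\gamma$ uniformly in $s$, and $\hat\gamma-\gamma=O_p(m^{-1/2})$. The estimates $(\hat\beta,\hat\theta,\hat\gamma)$ are rounded to multiples of $m^{-1/2}$.

For the constant baseline hazard used by Chakladar et al., $G(s)=s/\tau$ and there is no $\gamma$ to estimate. The rounding is Le Cam's discretization device.

**Theorem 1.** *Suppose Assumptions I–IV, the conditions of the Lemma, and the conditions on the propensity model hold. Let $K\to\infty$ with $K=O(\log m)$.*

*(a) For either choice of weights,*
$$
\hat\mu-\mu=O_p\big(b_K+K^3\Gamma_Km^{-1/2}\big). \tag{4}
$$
*With the polynomial weights and $K=K_m$, $\hat\mu$ is consistent for every frailty distribution and every form of dependence between the frailty and the event times. In particular, $\mu$ is identified.*

*(b) Suppose also that N1–N3 hold, the polynomial weights are used, and*
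$$
\limsup_{m\to\infty}K^{-1}\log(\sqrt m\,b_K)<h(x^*). \tag{5}
$$
*Then $\sqrt m(\hat\mu-\mu)/\hat\sigma\to N(0,1)$ in distribution, and $\hat\sigma=\exp[K\{h(x^*)+o_p(1)\}]$.*

If $e_i\le\bar e$, then $b_K\le\{\bar e(\bar x+R)\}^{K+1}/(K+1)!$. Thus $b_{K_m}\le m^{-1/2}$ for large $m$, and (5) holds without knowledge of $\bar e$. The Wald intervals $\hat\mu\pm1.96\,\hat\sigma/\sqrt m$ then have asymptotic coverage 95% and length $m^{-1/2+o_p(1)}$.

If $E\exp(\kappa e_i)<\infty$ for some $\kappa>0$, as for a Gamma frailty, then $b_K\lesssim u^K$ with $u=(\bar x+R)/(\kappa+\bar x+R)$. The Wald intervals are valid and shrink polynomially for $K=\lfloor c\log m\rfloor$ whenever
$$
\frac1{2\{h(x^*)-\log u\}}<c<\frac1{2h(x^*)} .
$$

The parametric propensity model can be avoided by the usual augmentation and cross-fitting (Park and Kang 2022; Lee et al. 2024). Let $f_{ij}(\mathbf a)=\Pr\{T_{ij}(\mathbf a)\le t\mid\mathbf L_i\}$. Split the groups into two halves, and for each half fit uniformly bounded estimators $\hat\omega$ and $\hat f$ on the other. Let $\hat\mu^{DR}$ be the average over groups of
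$$
n_i^{-1}\sum_j\sum_{\mathbf a}q_j(\mathbf a)\hat f_{ij}(\mathbf a)+\sum_j\hat\omega_{ij}\{\hat W_{ij}-\hat f_{ij}(\mathbf A_i)\}.
$$
The proposed estimator can also be combined with any existing estimator $\check\mu$. Let $\hat\mu^S=\check\mu$ if $|\check\mu-\hat\mu|\le1/\log m$, and $\hat\mu^S=\hat\mu$ otherwise.

**Corollary.** *(a) Assume the conditions of Theorem 1(a), except those on the propensity model. If $\hat\omega_{ij}$ and $\hat f_{ij}(\mathbf A_i)$ have $L_2$ errors $O_p(\delta_1)$ and $O_p(\delta_2)$, then $\hat\mu^{DR}$ satisfies (4) with the additional term $\delta_1\delta_2$.*

*(b) Assume the conditions of Theorem 1(a), with the polynomial weights, $K=K_m$, and $E\exp(\kappa e_i)<\infty$ for some $\kappa>0$. Then $\hat\mu^S$ is consistent. With probability tending to one, $\hat\mu^S=\check\mu$ if $\check\mu-\mu=O_p(m^{-1/2})$, and $\hat\mu^S=\hat\mu$ if $\check\mu$ converges in probability to a constant other than $\mu$.*

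Thus $\hat\mu^S$ keeps the root-$m$ limit distribution of the estimator of Chakladar et al. or Lee et al. when that estimator is valid, and remains consistent when it is not. This statement concerns each fixed distribution and is not uniform. The Lemma, Theorem 1 and the Corollary are proved in Appendix B.

### 2.4 Optimality

Lower bounds are given for a reference design in which all nuisance parameters are known. Groups have size $n\ge2$, there are no covariates, and treatment is randomized with known positive probabilities. Also $r_{ij}=1$, $\tau=1$, $G(s)=s$ and $\bar x=t$. For a class $\mathcal P$ of distributions, let
$$
\mathcal R_m(\mathcal P)=\inf_{\check\mu}\sup_{P\in\mathcal P}\{E_P(\check\mu-\mu)^2\}^{1/2},
$$
where the infimum is over all estimators.

**Theorem 2.** *In the reference design, let $0<R\le n-1$ and suppose $q_1$ is not identically zero.*

*(a) If $\mathcal P$ consists of all distributions satisfying I–IV with $e_i\le\bar e$, then*
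$$
\mathcal R_m(\mathcal P)=m^{-1/2}\exp\Big[\{h(t)+o(1)\}\frac{\log m}{2\log\log m}\Big].
$$
*The polynomial weights with $K=K_m$ attain this rate.*

*(b) If $\mathcal P$ consists of all distributions satisfying I–IV with $E\exp(\kappa e_i)\le M$, where $0<\kappa<\infty$ and $M>1$, then*
$$
\mathcal R_m(\mathcal P)=m^{-\rho/2+o(1)},\qquad
\rho=\frac{\int_0^{\kappa}\{(z_-^2-y^2)(z_+^2-y^2)\}^{-1/2}dy}{\int_0^{z_-}\{(z_-^2-y^2)(z_+^2-y^2)\}^{-1/2}dy}\in(0,1),
$$
*where $z_-=\kappa+t$ and $z_+=\kappa+t+R$. The rational weights with $K=\lceil\log m/\{2U(z_-)\}\rceil$ attain this rate.*

Root-$m$ estimation is therefore impossible uniformly over either class. By (4), the same two rates are attained in probability, with $\bar x$ in place of $t$, in general designs where $\beta$, $\theta$ and $G$ are estimated.

The last result describes what happens without Assumption IV.

**Theorem 3.** *In the reference design, let $\mu$ be $\mu(t,\alpha)$ or $\mu(t,a,\alpha)$, and fix $\lambda>\bar e>0$. Consider the distributions satisfying I–III with $e_i\le\bar e$ for which, for each $\mathbf a$, any $n-1$ of the $T_{ij}(\mathbf a)$ have a joint density bounded by $\lambda^{n-1}$. Let $d_n$ be the supremum of the difference in $\mu$ between two such distributions with the same observed data law. Then*
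$$
2\exp(-\lambda t)\Big(\frac{\bar et}{2n+4}\Big)^{n+1}\le d_n\le\frac{(\bar et)^{n-1}}{(n-1)!}.
$$

Hence Assumption IV cannot be deleted for any group size, although the ambiguity without it is only $\exp\{-n\log n+O(n)\}$. Theorems 2 and 3 are proved in Appendix C.

## 3 Numerical Example

The following example can be evaluated exactly. Take the reference design with $n=5$, $t=1$ and $R=4$. Let $e_i$ be Exponential with mean $0.1$, so that about 9% of individuals drop out. Member 1 has an event at time 1 with probability $1-\exp(-10e_i)$, regardless of treatment, and no other events occur. The risk for member 1 is $1/2$.

Weighting by the exact marginal probability of remaining uncensored gives expectation $10/21$. The IPCW approach thus underestimates this risk by $0.0238$ at every sample size. By Appendix A, the polynomial weights underestimate it by
$$
\prod_{l=0}^K\frac{1+s_l}{11+s_l}-\frac12\prod_{l=0}^K\frac{1+s_l}{21+s_l}.
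$$

**Table 1.** Absolute bias for the risk of member 1, and the bound $\Gamma_K$ on the weights.

| $K$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Bias | 0.0255 | 0.0064 | 0.0014 | 0.00028 | 0.00006 |
| $\Gamma_K$ | 1.5 | 3.5 | 9 | 23.5 | 61.5 |

Each added node divides the bias by four to five and multiplies the bound on the weights by about 2.6.

## 4 Discussion

This paper removed the conditionally independent censoring assumption from the shared frailty setting of Chakladar et al., along with the Gamma assumption. The direct, indirect, total and overall effects were shown to be identified from groups of bounded size with no model for the event times. Estimators were constructed which attain the minimax rates for bounded and for exponentially tailed frailties.

Several limitations remain. Assumption III requires a single multiplicative frailty shared by the group. Lee et al. (2024) allow general censoring hazards but require independent censoring, so neither model contains the other. Unmeasured confounding of treatment is still excluded by Assumption I. Asymptotic Normality was proved only for the polynomial weights and a parametric baseline hazard. Finally, the weights can be large and negative. Data-driven selection of $K$, and evaluation in simulations and vaccine studies, are left for future work.

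## Appendix A. Proposition Proof

**The conditional mean.** Fix $j$, condition on $\mathcal U_i$, and let $\Lambda(v)=\sum_{k\ne j}r_{ik}G(T_{ik}\wedge v)$. Assumption III gives $\Pr(V_{ij}>v\mid\mathcal U_i)=\exp\{-e_i\Lambda(v)\}$ for $v\le\tau$. No member other than $j$ is censored before $V_{ij}$, so $Z_{ij}=\Lambda(V_{ij})$ when $V_{ij}$ is finite. The function $\Lambda$ is continuous and nondecreasing from $0$ to $R_{ij}$. Therefore $Z_{ij}$ has density $e_i\exp(-e_iz)$ on $(0,R_{ij})$, and its remaining mass is at infinity.

Since $Z_{ij}$ is conditionally independent of $C_{ij}$, (2) follows. Writing $\lambda_l=x+s_l$, Assumption IV now gives
$$
E(W_{ij}\mid\mathcal U_i)=I(T_{ij}\le t)\{1-B(x_{ij},e_i)\},\qquad B(x,e)=1-\sum_lc_l(x)\exp(-\lambda_le). \tag{6}
$$
By (1), $|E\tilde\mu-\mu|\lesssim E\sup_{0<x\le\bar x}|B(x,e_i)|$. For $x>0$ and $\operatorname{Re}p>0$,
$$
\int_0^\infty\exp(-pe)B(x,e)\,de=\frac1p\prod_{k=0}^K\frac{\lambda_k}{p+\lambda_k}\prod_{k=1}^K\Big(1-\frac p{2\kappa+\lambda_k}\Big). \tag{7}
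$$
Indeed, both sides are rational functions which vanish at infinity. Both have only simple poles, with residue $1$ at $0$ and residue $-c_l(x)$ at $-\lambda_l$.

**The coefficients.** For both choices of nodes $s_1\gtrsim K^{-2}$. For the rational weights this follows from $\nu([z_-,z_-+s])\lesssim\sqrt s$.

Up to a constant, $|c_l(x)|$ is the product over $k\notin\{0,l\}$ of the factors
$$
\lambda_k+\frac{\lambda_l\lambda_k}{2\kappa+\lambda_k},
$$
multiplied, when $l\ge1$, by $x$ and by $1+\lambda_l/(2\kappa+\lambda_l)$. Every factor is nonnegative and nondecreasing in $x$. Every factor other than $x$ has logarithmic derivative at most $3/s_1$. Hence, for $0\le x\le\bar x$,
$$
\sum_l|c_l(x)|\le\Gamma_K,\qquad \sum_l|c_l'(x)|\le\Big(\frac1{\bar x}+\frac{3K}{s_1}\Big)\Gamma_K\lesssim K^3\Gamma_K. \tag{8}
$$
In particular $|F_i|\lesssim\Gamma_K$, which proves the variance bound.

**Polynomial weights.** When $\kappa=\infty$, (7) shows that $B(x,\cdot)$ is the distribution function of a sum of independent Exponential variables with rates $\lambda_0,\dots,\lambda_K$. These rates are at most $\bar x+R$. Thus
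$$
0\le B(x,e)\le\Pr[\mathrm{Poisson}\{e(\bar x+R)\}>K],
$$
which gives the bias bound.

The $c_l(x)$ are the Lagrange basis polynomials for the nodes, evaluated at $-x$, and they have signs $(-1)^l$. Let $\mathcal T_K$ be the Chebyshev polynomial of degree $K$. Since $\mathcal T_K(1-2s_l/R)=(-1)^l$, interpolation gives
$$
\sum_l|c_l(x)|=\mathcal T_K(1+2x/R)=\cosh\{Kh(x)\}. \tag{9}
$$

**Rational weights.** The density of $\nu$ is in $L_{3/2}$. Hence $U$ is locally absolutely continuous on the real line, with derivative given by the principal value of $\int2w(w^2-z^2)^{-1}\nu(dw)$. After the substitution $y=w^2$, this is a positive constant times
$$
\int_{z_-^2}^{z_+^2}\frac{dy}{(y-z^2)\sqrt{(y-z_-^2)(z_+^2-y)}} .
$$
This is the classical Cauchy transform of the arcsine density. It equals $\pi\{(z_-^2-z^2)(z_+^2-z^2)\}^{-1/2}$ for $0\le z<z_-$, and zero for $z_-<z<z_+$. Since $U(0)=0$,
$$
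U(z)=U(z_-)\ \text{ on }[z_-,z_+],\qquad U(\kappa)/U(z_-)=\rho, \tag{10}
$$
where $\rho$ is the ratio of integrals in Theorem 2.

The function $g(\kappa,\cdot)$ is bounded and monotone on $[z_-,z_+]$. Also, $g(z_l,w)$ decreases as $w$ moves away from $z_l$ in either direction. Each interval between consecutive $z_k$ has $\nu$-mass $1/K$. Comparing sums with integrals therefore yields
$$
\sum_{k=0}^Kg(\kappa,z_k)=KU(\kappa)+O(1),\qquad \sum_{k\ne l}g(z_l,z_k)\le KU(z_l)=KU(z_-). \tag{11}
$$

Invert (7) along the line $\operatorname{Re}p=\kappa$, on which $|2\kappa+\lambda_k-p|=|p+\lambda_k|$. This gives
$$
|B(x,e)|\le\frac{\exp(\kappa e)}{2\pi}\int_{-\infty}^\infty\frac{x\,dy}{\kappa^2+y^2}\ \prod_{k=1}^K\frac{\lambda_k}{2\kappa+\lambda_k}
\le\frac{\bar x\exp(\kappa e)}{2\kappa}\prod_{k=1}^K\frac{z_k-\kappa}{z_k+\kappa}.
$$
The bias bound follows from (11). Finally, (3) and (11) give
$$
|c_l(\bar x)|\lesssim\prod_{k\ne l}\frac{z_k-\kappa}{z_k+\kappa}\prod_{k\ne l}\frac{z_k+z_l}{|z_k-z_l|}\lesssim\exp[K\{U(z_-)-U(\kappa)\}].
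$$
Summing over $l$ completes the proof. ∎

## Appendix B. Proofs of the Large Sample Properties

### Proof of the Lemma

Given $\mathcal U_i$, the counting process $N_{ij}$ has compensator $\int Y_{ij}e_ir_{ij}\,dG$. The score of $\ell_i$ at the true $\theta$ is $\sum_j\int\{\tilde{\mathbf L}_{ij}-\bar{\mathbf L}_i(s)\}N_{ij}(ds)$, where $\bar{\mathbf L}_i(s)$ is the mean of the $\tilde{\mathbf L}_{ik}$ with weights $Y_{ik}(s)r_{ik}$. Its compensator vanishes, so it has mean zero. The function $\ell_i$ is concave with bounded first three derivatives, and its expected Hessian is nonsingular. A Taylor expansion on spheres of radius proportional to $m^{-1/2}$, together with concavity, gives $\hat\theta-\theta=O_p(m^{-1/2})$.

Define
$$
Q(v,S)=E\sum_{j\ne k}r_{ik}Y_{ik}(v)N_{ij}(S),\qquad D(v)=Q(v,[0,\tau]),\qquad \Pi(v,S)=Q(v,S)/D(v).
$$
Both $Q(\cdot,S)$ and $D$ are nonincreasing. The condition $\Pr(\max_jT_{ij}\ge\tau)>0$ implies $D(\tau)>0$. Let $y_{ij}(s)=E\{Y_{ij}(s)\mid\mathcal U_i\}$. By conditional independence,
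$$
\int_0^\tau Q(v,S)\,dG(v)=E\sum_{j\ne k}e_ir_{ij}r_{ik}\int_0^\tau y_{ik}\,dG\int_Sy_{ij}\,dG=\int_SD\,dG,
$$
where the last step interchanges $j$ and $k$. Thus the probability measure $p$ proportional to $D\,dG$ is stationary for $\Pi$. Moreover $\Pi(v,S)\ge\delta\,\Pi(\tau,S)$ with $\delta=D(\tau)/D(0)>0$. Hence $\Pi$ contracts the total variation norm of signed measures of mass zero by the factor $1-\delta$.

For a signed measure $\zeta$, write $\|\zeta\|=\sup_s|\zeta([0,s])|$. The products of indicators in $\hat Q(v,[0,s])$ form a bounded VC class, and $\hat\theta$ is root-$m$ consistent. So $\hat Q-Q$, $\hat D-D$ and $\hat\Pi-\Pi$ are $O_p(m^{-1/2})$ uniformly in $v$ and in sets $[0,s]$, where $\hat\Pi=\hat Q/\hat D$. It follows that
$$
\zeta=\hat p-\hat p\Pi=\hat p(\hat\Pi-\Pi)
$$
has mass zero and satisfies $\|\zeta\|=O_p(m^{-1/2})$.

The functions $\Pi(\cdot,S)$ have variation bounded uniformly in $S$, being ratios of bounded monotone functions with denominator at least $D(\tau)$. Integration by parts gives $\|\zeta\Pi\|_{TV}\lesssim\|\zeta\|$. By contraction $\hat p\Pi^l\to p$, so
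$$
\hat p-p=\sum_{l\ge0}\zeta\Pi^l,\qquad \|\hat p-p\|\lesssim\|\zeta\|=O_p(m^{-1/2}).
$$
Since $1/D$ is bounded and monotone, a second integration by parts shows that $\int_{[0,s]}d\hat p/\hat D-\int_{[0,s]}dp/D$ is uniformly $O_p(m^{-1/2})$. The second integral is a positive constant times $G(s)$. Normalizing proves the claim. ∎

### Proof of Theorem 1(a)

Suppose that the $\omega_{ij}$, the $x_{ij}$ of observed cases, and the finite $Z_{ij}$ are each changed by at most $\eta\le s_1/2$, with the $x_{ij}$ remaining in $[0,\bar x]$. Let $J_i(\eta)$ indicate that $|Z_{ij}-s_l|\le\eta$ for some $j$ and some $l\ge1$. If $J_i(\eta)=0$, none of the indicators in $F_i$ changes. The conditional density of a finite $Z_{ij}$ is at most $e_i\exp(-e_iz)\le1/z$. Together with (8) and $s_1\gtrsim K^{-2}$, this gives
$$
|\hat F_i-F_i|\lesssim\Gamma_K\{K^3\eta+J_i(\eta)\},\qquad EJ_i(\eta)\lesssim K^3\eta. \tag{12}
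$$
The first bound holds simultaneously for all such changes.

By the Lemma and the conditions on $\hat\beta$, (12) applies with arbitrarily high probability when $\eta$ is a sufficiently large constant times $m^{-1/2}$. Markov's inequality gives $\hat\mu-\tilde\mu=O_p(K^3\Gamma_Km^{-1/2})$, and the Proposition gives (4).

For the polynomial weights, $b_K\to0$ because $N$ is finite almost surely. Also $K_m^3\Gamma_{K_m}=m^{o(1)}$. This proves consistency. ∎

### Proof of Theorem 1(b)

Write $h^*=h(x^*)$ and $\sigma^2=\operatorname{Var}(F_i)$.

*Step 1: the size of $\sigma$.* By (9), $|F_i|\lesssim\exp(Kh^*)$.

For a lower bound, the zeros of $\mathcal T_K(1-2s/R)$ are $u_k=R\sin^2\{(2k-1)\pi/(4K)\}$ for $k=1,\dots,K$. They satisfy $s_k<u_{k+1}$ and $u_1\ge R/(4K^2)$. Hence
$$
c_0(x)=\prod_{k=1}^K\Big(1+\frac x{s_k}\Big)\ge\prod_{k=2}^K\Big(1+\frac x{u_k}\Big)\ge\frac{\cosh\{Kh(x)\}}{1+4K^2x/R}. \tag{13}
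$$

Fix $\varepsilon\in(0,x^*)$. There are $j$ and $\varepsilon'>0$ such that
$$
\mathcal A=\{n_i\ge j,\ T_{ij}\le t,\ x_{ij}>x^*-\varepsilon,\ |\omega_{ij}|\ge\varepsilon',\ \varepsilon'\le e_i\le1/\varepsilon'\}
$$
has positive probability. By Appendix A, $\Pr(\mathcal A,\,Z_{ij}<s_1)\gtrsim s_1$. On this event $G(V_{ij})\lesssim s_1\to0$, because the member $k$ censored at $V_{ij}$ contributes $r_{ik}G(V_{ij})$ to $Z_{ij}$. Consequently $\mathcal A'=\mathcal A\cap\{Z_{ij}<s_1,\ C_{ij}>V_{ij}\}$ also has probability $\gtrsim s_1$.

Condition on $\mathcal U_i$, on the $C_{ik}$ for $k\ne j$, and on $I(C_{ij}>V_{ij})$. On $\mathcal A'$, every $W_{ik}$ with $k\ne j$ is then determined. The member censored at $V_{ij}$ has weight zero, and every other member has $V_{ik}=V_{ij}$.

On the same event $W_{ij}=\Delta_{ij}c_0(x_{ij})$. For large $K$, the variable $\Delta_{ij}$ is conditionally Bernoulli with mean $\exp[-e_i\{x_{ij}-r_{ij}G(V_{ij})\}]$, which is bounded away from 0 and 1. The law of total variance gives $\sigma^2\gtrsim s_1c_0(x^*-\varepsilon)^2$. Since $\varepsilon$ is arbitrary, (13) yields
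$$
\sigma=\exp[K\{h^*+o(1)\}],\qquad \exp(Kh^*)=\sigma m^{o(1)}. \tag{14}
$$

Thus $\sup|F_i|=o(\sigma\sqrt m)$. Lindeberg's theorem gives $\sqrt m(\tilde\mu-E\tilde\mu)/\sigma\to N(0,1)$. By Chebyshev's inequality, the sample variance of the $F_i$ divided by $\sigma^2$ tends to one in probability. By (5) and (14), $b_K=o(\sigma/\sqrt m)$. The theorem therefore holds when the parameters are known.

*Step 2: deterministic perturbations.* Let $\xi=(\beta,\theta,\gamma)$ and $\eta=m^{-1/2}$. Take a deterministic sequence $\xi_m=\xi+O(\eta)$, and let $F_i'$ be the summand computed with $\xi_m$. The polynomial weights do not depend on $\bar x$, so (12) can be applied with $x^*+O(\eta)$ in place of $\bar x$. This gives
$$
|F_i'|\lesssim\exp(Kh^*),\qquad E(F_i'-F_i)^2\lesssim\exp(2Kh^*)K^3\eta=o(\sigma^2). \tag{15}
$$

It remains to control $EF_i'$. Let $P'$ have the same law of $\mathcal U_i$ as the true distribution, but censoring parameters $(\theta_m,\gamma_m)$. By N1, Assumption IV and the bound $\bar x$ hold under $P'$ for large $m$. Applying (6) under $P'$, and using $0\le B\le1$, gives
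$$
E'F_i'=\mu+O(b_K+\eta)=\mu+o(\sigma\eta). \tag{16}
$$

Let $p$ and $p'$ be the two conditional densities of $(C_{ij}\wedge\tau)_j$ given $\mathcal U_i$. For one member, let $H$ be the true conditional cumulative hazard and let $y(s)=O(\eta)$ be the log ratio of the perturbed hazard to the true one. The Kullback–Leibler divergence for this member is
$$
\int_0^\tau[\exp\{y(s)\}-1-y(s)]\exp\{-H(s)\}\,dH(s)\lesssim\eta^2,
$$
uniformly in $e_i$. Hence $\int(\sqrt p-\sqrt{p'})^2\lesssim\eta^2$. Now
$$
|p-p'|\le2\sqrt p\,|\sqrt p-\sqrt{p'}|+(\sqrt p-\sqrt{p'})^2,
$$
so the Cauchy–Schwarz inequality gives
$$
|EF_i'-E'F_i'|\lesssim\eta\,E\big[\{E(F_i'^2\mid\mathcal U_i)\}^{1/2}\big]+\eta^2\exp(Kh^*). \tag{17}
$$

Let $\mathcal E_\varepsilon$ be the event that some $j$ has $\omega_{ij}\ne0$, $T_{ij}\le t$ and $x_{ij}>x^*-\varepsilon$. This event is determined by $\mathcal U_i$. Outside it, $|F_i'|\lesssim\exp\{Kh(x^*-\varepsilon/2)\}=o(\sigma)$. Also $EF_i'^2\lesssim\sigma^2$, by (15) and the boundedness of $EF_i$. The expectation on the right of (17) is therefore at most a constant times $\sigma\Pr(\mathcal E_\varepsilon)^{1/2}+o(\sigma)$.

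By N2, $\Pr(\mathcal E_\varepsilon)\to0$ as $\varepsilon\to0$. So (17) is $o(\sigma\eta)$, and (16) gives $EF_i'-EF_i=o(\sigma\eta)$. Together with (15), this shows
$$
m^{-1}\sum_i(F_i'-F_i)=o_p(\sigma/\sqrt m),\qquad m^{-1}\sum_i(F_i'-F_i)^2=o_p(\sigma^2). \tag{18}
$$

*Step 3: estimated parameters.* With arbitrarily high probability, the rounded estimate is one of a bounded number of deterministic grid points within $O(m^{-1/2})$ of $\xi$. A union bound shows that (18) holds with $\hat F_i$ in place of $F_i'$. Step 1 and Slutsky's theorem finish the proof. ∎

### Proof of the Corollary

(a) By (12), replacing $\hat W_{ij}$ by $W_{ij}$ changes the estimator by $O_p(K^3\Gamma_Km^{-1/2})$. After this replacement, the summands in one half are independent given the other half, and they are bounded by a constant times $\Gamma_K$. By (1) and (6), their conditional mean is
$$
\mu+E\sum_j(\hat\omega_{ij}-\omega_{ij})\{f_{ij}(\mathbf A_i)-\hat f_{ij}(\mathbf A_i)\}+O(b_K).
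$$
The Cauchy–Schwarz and Chebyshev inequalities give the result.

(b) Since $b_K\lesssim u^K$ with $u<1$, (4) gives $\hat\mu-\mu=o_p(1/\log m)$. Each claim now follows from the definition of $\hat\mu^S$. ∎

## Appendix C. Proofs of the Optimality Results

### Proof of Theorem 2

**Upper bounds.** The Proposition bounds the risk of $\tilde\mu$ by a constant times $b_K+\Gamma_Km^{-1/2}$, uniformly over each class. In (a), $b_{K_m}\le m^{-1/2}$ for large $m$ and $\Gamma_{K_m}\le\exp\{K_mh(t)\}$. In (b), both terms are at most $m^{-\rho/2+o(1)}$ by (10).

**A two-point reduction.** Fix $e_0>0$. Let $\varphi=\varphi_m$ be a real function on $(0,\infty)$ with $\int|\varphi|\le1/2$, and let $\Phi(s)=\int\exp(-se)\varphi(e)\,de$. Suppose that
$$
\max_{0\le d\le n}\ \sup_{t\le s\le t+R}|\Phi^{(d)}(s)|\lesssim m^{-1/2}. \tag{19}
$$
Suppose also that the frailty distribution
$$
\pi(de)=|\varphi(e)|\,de+\Big(1-\int|\varphi|\Big)\delta_{e_0}(de)
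$$
is allowed by $\mathcal P$. It will be shown that $\mathcal R_m(\mathcal P)\gtrsim|\Phi(0)|$.

Define two distributions $P_+$ and $P_-$ as follows. Under both, $e_i\sim\pi$, treatment is independent of all other variables, and the censoring times are independent Exponentials with rate $e_i$. A binary variable $S_i$ has conditional mean $\{1\pm\operatorname{sign}\varphi(e_i)\}/2$ off the atom $e_0$, and $1/2$ on it.

Choose $\mathbf a^*$ with $q_1(\mathbf a^*)\ne0$. Choose $t'\in(t,t+1)$, depending on $m$, so close to $t$ that (19) holds on $[t,t'+R]$. Set $T_{i1}(\mathbf a)=t$ if $\mathbf a=\mathbf a^*$ and $S_i=1$, and $T_{i1}(\mathbf a)=t'$ otherwise. For $k\ge2$ set $T_{ik}(\mathbf a)=R/(n-1)$.

Assumption IV holds for member 1 because $R_{i1}=R$. Another member is a case only if $R/(n-1)\le t$, and then $R_{ik}\ge R$ as well. Thus $P_\pm\in\mathcal P$, and
$$
\mu(P_+)-\mu(P_-)=q_1(\mathbf a^*)\Phi(0)/n .
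$$

Reveal to the statistician $\mathbf A_i$, $C_{i1}\wedge t'$, the $C_{ik}\wedge\{R/(n-1)\}$ for $k\ge2$, and also $S_i$ when $C_{i1}\ge t$. The observed data are a function of these variables. Their two laws agree on $\{C_{i1}<t\}$.

On $\{C_{i1}\ge t\}$, let $s\in[t,t'+R]$ be the sum of the truncated times, and let $d\le n$ be the number of times below their truncation points. Use Lebesgue measure plus a unit mass at the truncation point for each time, and counting measure for $S_i$. The densities are then
$$
\frac12\int e^d\exp(-es)\,\pi(de)\ \pm\ \frac{2S_i-1}2(-1)^d\Phi^{(d)}(s),
$$
where $e^d$ is the $d$th power of the frailty. Because of the atom, both densities are at least $e_0^d\exp(-e_0s)/4$. By (19), the chi-squared divergence for one group is $O(1/m)$.

The Kullback–Leibler divergence for $m$ groups is therefore bounded. For two distributions with bounded divergence, the minimax root mean squared error is at least a constant times the difference in their parameters (Tsybakov 2009, Section 2.2 and Theorem 2.2). This proves the reduction.

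**Lower bound in (a).** Take $e_0=\bar e$. Fix $\varepsilon\in(0,1)$ and let $K=\lfloor(1-\varepsilon)\log m/(2\log\log m)\rfloor$.

Let $\chi$ be the density of a sum of $K+2$ independent Uniform$(0,\bar e/(K+2))$ variables. It is supported on $[0,\bar e]$ and has $K$ continuous derivatives on the real line. Its $k$th derivative is a $k$th difference quotient of a density, so $\int|\chi^{(k)}|\le\{2(K+2)/\bar e\}^k$ for $k\le K$.

Write $\Psi(s)=\mathcal T_K\{1-2(s-t)/R\}=\sum_k\psi_ks^k$. The Chebyshev recurrence gives $\sum_k|\psi_k|\le\exp\{O(K)\}$. Set
$$
\varphi=m^{-1/2}K^{-2n}\sum_{k=0}^K\psi_k\chi^{(k)} .
$$
Then $\int|\varphi|\le m^{-1/2}K^K\exp\{O(K)\}=m^{-\varepsilon/2+o(1)}\to0$. Integration by parts gives
$$
\Phi(s)=m^{-1/2}K^{-2n}\Psi(s)\int\exp(-se)\chi(e)\,de .
$$
Markov's polynomial inequality gives $|\Psi^{(d)}|\le(2K^2/R)^d$ on $[t,t+R]$. The $d$th derivative of the integral is bounded by $\bar e^d$. So (19) holds, and
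$$
\mathcal R_m(\mathcal P)\gtrsim|\Phi(0)|=m^{-1/2}K^{-2n}\cosh\{Kh(t)\}.
$$
Letting $\varepsilon\to0$ proves (a).

**Lower bound in (b).** Choose $e_0>0$ with $\exp(\kappa e_0)<M$. With the quantiles $z_l$ of Section 2.3, define
$$
\mathcal B(z)=\prod_{l=0}^K\frac{z_l-z}{z_l+z},\qquad \Phi(s)=K^{-2}\frac{\mathcal B(s+\kappa)}{s+\kappa+1}.
$$
The function $\Phi$ is real rational, vanishes at infinity, and has all its poles in $\operatorname{Re}s<-\kappa$. It is therefore the Laplace transform of a real function $\varphi$, and $\exp(\kappa e)\varphi(e)$ has Fourier transform $K^{-2}\mathcal B(\mathrm iy)/(1+\mathrm iy)$.

On the imaginary axis, $|\mathcal B|=1$ and $|\mathcal B'|\le2(K+1)/z_-$. The Cauchy–Schwarz inequality and Plancherel's theorem give
$$
\int\exp(\kappa e)|\varphi(e)|\,de\lesssim\Big\{\int(1+e^2)\exp(2\kappa e)\varphi(e)^2\,de\Big\}^{1/2}\lesssim K^{-1}.
$$
So for large $K$, $\int|\varphi|\le1/2$ and $\pi$ is allowed by $\mathcal P$.

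Fix a small $\varepsilon>0$. For $\operatorname{Re}z>0$ and $w\in[z_-,z_+]$, the truncation $g_H(z,w)=\min\{g(z,w),H\}$ is continuous. By (10) and Dini's theorem, $H$ can be chosen so that $\int g_H(z,w)\nu(dw)\ge U(z_-)-\varepsilon/3$ on $[z_-,z_+]$. By continuity, the integral is at least $U(z_-)-2\varepsilon/3$ on a compact complex neighborhood of this interval.

The empirical distribution of the $z_l$ converges weakly to $\nu$, and $g_H$ is uniformly continuous on compact sets. Hence, for large $K$ and all $z$ in that neighborhood,
$$
|\mathcal B(z)|\le\exp\Big\{-\sum_lg_H(z,z_l)\Big\}\le\exp[-K\{U(z_-)-\varepsilon\}].
$$
Take $K=\lceil\log m/[2\{U(z_-)-\varepsilon\}]\rceil$. Cauchy's estimates then give (19). By (11),
$$
\mathcal R_m(\mathcal P)\gtrsim|\Phi(0)|\gtrsim K^{-2}\exp\{-KU(\kappa)\}.
$$
Letting $\varepsilon\to0$ and using (10) proves (b). ∎

### Proof of Theorem 3

**Upper bound.** Form $F_i$ with the polynomial weights, $K=n-2$ and any $R\in(0,1)$. When $K=0$, use the single node $s_0=0$ with $c_0=1$. Here $\omega_{ij}\ge0$ and $E\sum_j\omega_{ij}=1$.

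On $\{R_{ij}\ge R\}$, (6) holds with
$$
0\le B\le\{\bar e(t+R)\}^{n-1}/(n-1)! .
$$
On $\{R_{ij}<R\}$, the conditional bias of $W_{ij}$ is at most $1+\Gamma_K\le1+(2+4t/R)^{n-2}$ in absolute value. For each $\mathbf a$, the density bound gives
$$
\Pr\Big\{\sum_{k\ne j}T_{ik}(\mathbf a)<R\Big\}\le\frac{(\lambda R)^{n-1}}{(n-1)!}.
$$
By Assumption I, these events contribute $O(R)$ to the bias as $R\to0$. Therefore
$$
-O(R)\le\mu-EF_i\le\frac{\{\bar e(t+R)\}^{n-1}}{(n-1)!}+O(R).
$$
Two distributions with the same observed data law have the same $EF_i$. Letting $R\to0$ gives the upper bound.

**Lower bound.** Given $e_i=e$, let the event times be independent Exponentials with rate $\lambda-e$, unaffected by treatment. Let the censoring times be independent Exponentials with rate $e$, and let treatment be independent of all these variables. The density bound holds. The conditional likelihood of the observed outcomes of a group is
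$$
\prod_{j=1}^n(\lambda-e)^{\Delta_{ij}}\,e^{1-\Delta_{ij}}\exp(-\lambda X_{ij}),
$$
which is a polynomial of degree $n$ in the frailty $e$. The observed data law thus depends only on the first $n$ moments of the frailty.

Put $\delta=\bar e/(n+2)$. Place mass $2^{-n}\binom{n+1}{l}$ at $(l+1)\delta$, using the even $l\in\{0,\dots,n+1\}$ for one frailty distribution and the odd $l$ for the other. The two distributions have the same first $n$ moments, because an $(n+1)$th difference annihilates polynomials of degree at most $n$.

Since $\mu=1-\exp(-\lambda t)E\exp(te_i)$, the two values of $\mu$ differ by
$$
2^{-n}\exp\{(\delta-\lambda)t\}\{\exp(\delta t)-1\}^{n+1}\ \ge\ 2\exp(-\lambda t)\Big(\frac{\bar et}{2n+4}\Big)^{n+1}.
$$
This is the stated lower bound. ∎
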